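# What conditional weak ontic necessity reveals about partially ordered defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ju's theory of conditional weak ontic necessity, a context is a partially ordered set of defaults, and an if-clause moves its content to the top of the order. Expected states are computed from the levels of the order alone. We ask how much of the order conditionals can detect. For $n$ defaults named by logically independent atoms, they detect all of it, and nesting depth $n-1$ is sufficient and in the worst case necessary. Hence, contrary to Ju's equivalence theorem, partial orders cannot be replaced by sequences, and nested conditionals do not reduce to any bounded depth. We then study the logic that partial orders actually give. Its flat fragment has a representation theorem and a finite complete axiomatization. No finite set of valid schemata yields all valid formulas of depth two by modus ponens, necessitation and replacement of equivalents. Validity in the full language is coNP-complete.

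**Keywords:** Conditional weak ontic necessity; Partially ordered defaults; Nested conditionals; Axiomatizability

## 1 Introduction

### 1.1 Conditional weak ontic necessity

The word "should" can report how things would be if they went as expected, whether or not they did [Cop06, Yal16]. This use combines freely with if-clauses:

(1) *If the parcel was posted on Monday, it **should** be here by now.*

Ju [Ju22] analyses such sentences by context update. A context is a finite set of defaults with a priority order. The order is cut into levels, and the expected states are those that respect as many consecutive levels as possible, starting from the top. To evaluate (1), one gives its antecedent the highest priority and inspects the states that are then expected.

### 1.2 Partially ordered defaults

The priority order is only partial, and different partial orders can have the same levels. Does the difference ever matter for the truth of a sentence?

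The answer suggested in [Ju22] is that it does not. Theorem 2 of that paper states that ordered sets and plain sequences of defaults give the same valid formulas, and the technical development then uses sequences. But an antecedent may already be a default. It then leaves its old position, and the defaults below it may rise. Which of them rise depends on the order and not just on its levels.

### 1.3 Our work

We keep Ju's definitions and obtain the following results.

- For defaults named by independent atoms, formulas of depth $d$ detect exactly the levels that result from deleting fewer than $d$ defaults. So the language recovers the whole order, and its nesting hierarchy is strict (Theorem 1 and Corollary 1).
- Every context of a given shape can be replaced by the sequence of its levels if and only if the shape is almost connected (Theorem 2).
- Flat formulas describe a simple class of choice functions, and they have a finite complete axiomatization (Theorems 3 and 4). One of its axioms is very long.
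- With the usual rules, finite axiomatizability fails already at depth two (Theorem 5).
- Every satisfiable formula has a model and a context of polynomial size, so validity is coNP-complete (Theorem 6).

Section 2 explains the underlying effect informally. Section 3 gives the results, Section 4 relates them to earlier work, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Our approach to partially ordered defaults

**Example 1.** Ann's colleague has three defaults: *The trains are running* ($p_1$), *Ann has come by train* ($p_2$) and *Ann has come by bicycle* ($p_3$). The first is prior to the second, and the third is comparable with neither. There are three possible states. In $w_1$ the trains run and Ann takes one. In $w_2$ they run and she cycles. In $w_3$ they do not run and she cycles. Consider:

(2) *The trains **should** be running.*

(3) *Ann **should** have come by bicycle.*

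(4) *If the trains are running, Ann **should** have come by bicycle.*

The top level is $\{p_1,p_3\}$, and only $w_2$ is expected. So (2) and (3) are true. Now suppose $p_1$. It moves to a level of its own, and $p_2$ rises to the level of $p_3$. These two conflict, so both $w_1$ and $w_2$ are expected and (4) is false.

If $p_3$ is also prior to $p_2$, the initial levels are the same, but (4) is true.

Thus supposing a default removes it from the order, and a further conditional can inspect what remains. The effect of one removal is small. It changes the standing of a state by at most one level, and it affects only states that stood above all violators of the removed default. These two facts drive our results. They keep the flat logic simple, but they also allow nested conditionals to count levels.

## 3 The logic of partially ordered defaults

### 3.1 Language and semantics

The definitions in this subsection are from [Ju22]. Fix a countably infinite set of atoms, and let $\alpha,\beta,\gamma$ range over propositional formulas. Formulas are given by
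$$\phi::=p\mid\bot\mid\neg\phi\mid(\phi\wedge\phi)\mid[\alpha]\phi .$$
We write $\langle\alpha\rangle\phi$ for $\neg[\alpha]\neg\phi$, $\Box\phi$ for $[\top]\phi$, $\mathbf E\alpha$ for $\langle\alpha\rangle\top$, and $\mathbf A\alpha$ for $\neg\mathbf E\neg\alpha$. The **depth** of a formula is its maximal nesting of conditionals. A formula is **flat** if its depth is at most one, and **closed** if it is a Boolean combination of conditionals.

**Definition 1 (Models and contexts).** A **model** is a pair $M=(W,V)$ of a nonempty set and a valuation. We write $|\alpha|$ for the truth set of $\alpha$. A **context** is a pair $C=(\mathbb D,\succ)$, where $\mathbb D$ is a finite set of subsets of $W$, called defaults, and $\succ$ is a strict partial order on $\mathbb D$.

The **level** of a default is the greatest size of a chain strictly above it. Let $\mathbb D_j$ be the set of defaults of level $j$. The sequence $(\mathbb D_0,\dots,\mathbb D_t)$ is Ju's hierarchy. If $\mathbb D$ is empty, we take $t=0$. Throughout, $\bigcap\emptyset=W$.

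**Definition 2 (Expected states and update).** Let $\mathrm{cut}(X_0,\dots,X_t)$ be the last nonempty set among $X_0,\ X_0\cap X_1,\ \dots,\ X_0\cap\dots\cap X_t$, and let it be empty if $X_0$ is empty. The set of **expected states** is
$$\|C\|=\mathrm{cut}\big(\textstyle\bigcap\mathbb D_0,\dots,\bigcap\mathbb D_t\big).$$
The **update** $C\oplus A$ is obtained by deleting $A$ from $C$, if it is present, and adding $A$ as the greatest element.

**Definition 3 (Truth).** Atoms and connectives are evaluated as usual, and
$$M,C,w\Vdash[\alpha]\phi\iff M,C\oplus|\alpha|,u\Vdash\phi\text{ for all }u\in\big\|C\oplus|\alpha|\big\|.$$

The truth of a closed formula does not depend on the state. Also, $\mathbf E\alpha$ holds exactly when $|\alpha|\neq\emptyset$. Unless we say otherwise, "valid" and "satisfiable" refer to this semantics.

In the **sequence semantics**, a context is a nonempty finite sequence of sets. Its expected states are given by $\mathrm{cut}$, and update puts the new set in front.

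### 3.2 Ranks

A **history** is a finite sequence $h=(A_1,\dots,A_k)$ of subsets of $W$. We write $C\oplus h$ for $C\oplus A_1\oplus\dots\oplus A_k$, and $S(h)$ for $\{A_1,\dots,A_k\}$. Cardinality is written $\#$.

**Definition 4 (Ranks).** Let $S$ be a finite set of subsets of $W$. For $D\in\mathbb D$, let $\ell_S(D)$ be the greatest size of a chain in $\mathbb D\setminus S$ strictly above $D$. The **rank** of $w\in\bigcap S$ is
$$r_S(w)=\min\{\ell_S(D): D\in\mathbb D,\ w\notin D\}.$$
If $w$ violates no default, we put $r_S(w)=\#\mathbb D$.

**Lemma 1.** *Let $h=(A_1,\dots,A_k)$ be nonempty and let $S=S(h)$.*

1. *If $\bigcap S\ne\emptyset$, then $\|C\oplus h\|$ consists of the states in $\bigcap S$ with the greatest value of $r_S$.*
2. *If $\bigcap S=\emptyset$, then $\|C\oplus h\|=\mathrm{cut}(A_k,\dots,A_1)$.*

*Proof.* In $C\oplus h$, the members of $S$ form a chain, ordered by their last occurrence in $h$. Below this chain lies $\mathbb D\setminus S$ with its original order. This gives item 2. A state $w\in\bigcap S$ respects the first $j$ levels of $\mathbb D\setminus S$ if and only if $r_S(w)\ge j$. This gives item 1. ∎

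**Lemma 2.** *Let $S'=S\cup\{A\}$ and $w\in\bigcap S'$.*

1. $r_S(w)-1\le r_{S'}(w)\le r_S(w)$.
2. *If $r_{S'}(w)<r_S(w)$, then $r_S(u)<r_S(w)$ for every $u\in(\bigcap S)\setminus A$.*

*Proof.* Deleting one element shortens a chain by at most one, which gives item 1.

For item 2, choose a default $D$ with $w\notin D$ and $\ell_{S'}(D)=r_{S'}(w)$. Then $\ell_{S'}(D)<r_S(w)\le\ell_S(D)$. So $A\in\mathbb D\setminus S$ and $A\succ D$. Since $u$ violates $A$,
$$r_S(u)\le\ell_S(A)<\ell_S(D)\le r_{S'}(w)+1\le r_S(w).\qquad∎$$

### 3.3 Expressivity

Let $n\geq2$, and let $M$ be a model in which $p_1,\dots,p_n$ are **independent**, meaning that all $2^n$ combinations of their truth values occur. A strict partial order $\succ$ on $\{1,\dots,n\}$ gives a context $C_\succ$ with defaults $|p_1|,\dots,|p_n|$.

For $I\subseteq\{1,\dots,n\}$, let $[p_I]$ be the string of the operators $[p_k]$ with $k\in I$, in increasing order. For $i\notin I$, let $\ell_I(i)$ be the level of $i$ after $I$ has been deleted.

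**Theorem 1.** *Let $d\ge1$. The contexts $C_\succ$ and $C_{\succ'}$ agree on all formulas of depth at most $d$ if and only if, for every $I$ with $\#I<d$, the orders $\succ$ and $\succ'$ have the same levels after $I$ has been deleted.*

*Proof.* Assume the condition on levels. By induction on formulas, it suffices to show that the expected states agree after every nonempty history $h$ of length at most $d$. If $S(h)$ contains fewer than $d$ defaults, the ranks agree and Lemma 1 applies. Otherwise $h$ consists entirely of defaults. Then, in both contexts, the expected states are those satisfying all of $p_1,\dots,p_n$.

For the converse, take distinct $i,j\notin I$. We claim that
$$[p_I][\neg(p_i\wedge p_j)]\,p_i\ \text{ is true in }C_\succ\iff\ell_I(i)<\ell_I(j).\tag{$*$}$$
The last antecedent is not a default, since it excludes the states satisfying all the atoms. So the history of this formula deletes exactly $I$. Its intersection is nonempty, and each state in it violates $p_i$ or $p_j$.

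A state violating $p_i$ has rank at most $\ell_I(i)$, with equality if it violates nothing else. The same holds for $j$, and both kinds of extreme state exist by independence. Hence some expected state violates $p_i$ exactly when $\ell_I(i)\ge\ell_I(j)$. This proves $(*)$.

The formula in $(*)$ has depth $\#I+1$. The levels that occur form an initial segment of the natural numbers, so their comparisons determine them. ∎

**Corollary 1.**

1. *The formulas of depth at most $n-1$ true in $C_\succ$ determine $\succ$.*
2. *For $n\geq3$, the formulas of depth at most $n-2$ do not in general determine $\succ$.*
3. *For every $d\ge1$, some formula of depth $d+1$ is equivalent to no formula of depth at most $d$.*

*Proof.* If $I$ is the complement of $\{i,j\}$, the formula in $(*)$ is true exactly when $i\succ j$. This gives item 1.

Let $\succ$ put each of $1,\dots,n-2$ above $n$, with no other comparabilities. Let $\succ'$ also put $n-1$ above $n$. After fewer than $n-2$ deletions, one of $1,\dots,n-2$ remains. In both orders, $n$ then has level one if it remains, and all other elements have level zero. Theorem 1 gives item 2. Item 3 follows by taking $n=d+2$. ∎

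### 3.4 When the two semantics agree

An order is **almost connected** if $i\succ j$ implies $i\succ k$ or $k\succ j$, for all $i,j,k$. The **shape** of a context is its order up to isomorphism.

**Theorem 2.** *For a finite strict partial order $\succ$, the following are equivalent.*

1. *The order is almost connected.*
2. *Every context of this shape makes the same formulas true as the sequence $(\bigcap\mathbb D_0,\dots,\bigcap\mathbb D_t)$.*
3. *Every formula valid in the sequence semantics is true in every context of this shape.*

*Proof.* $1\Rightarrow2$. Let $D,D'\in\mathbb D\setminus S$. If $D\succ D'$, then $\ell_S(D)<\ell_S(D')$. Otherwise, everything above $D'$ is above $D$, so $\ell_S(D')\le\ell_S(D)$. Thus $r_S$ and $r_\emptyset$ order $\bigcap S$ in the same way. The expected states of the updated sequence are given by Lemma 1 with $r_\emptyset$ in place of $r_S$. So the expected states agree after every history.

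$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Suppose that item 1 fails. Then there are distinct $i,j,k$ such that $i\succ j$ and $k$ is incomparable with both. Use independent atoms as above. Let $I$ consist of the remaining indices, and let $\beta=\neg(p_j\wedge p_k)$. Consider
$$\mathbf E\Big(\bigwedge_{l\in I}p_l\wedge p_i\wedge\beta\Big)\to\big([p_I][p_i\wedge\beta]p_k\to[p_I][p_i][\beta]p_k\big).$$
In the sequence semantics, the states expected after a history with nonempty intersection depend only on that intersection. So the formula is valid there.

In $C_\succ$, neither $|\beta|$ nor $|p_i\wedge\beta|$ is a default. The first history leaves $i$ in place, so $k$ has level zero, $j$ has level one, and $p_k$ is expected. The second history deletes $i$, so $j$ and $k$ both have level zero and some expected state violates $p_k$. Hence the formula is false. ∎

### 3.5 The flat fragment

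A **choice function** on a finite nonempty set $W$ assigns to each $A\subseteq W$ a subset $f(A)\subseteq A$, which is nonempty if $A$ is. In a **choice model** $(W,V,f)$, the flat formula $[\alpha]\beta$ is true if $f(|\alpha|)\subseteq|\beta|$.

**Definition 5 (Summits).** Let $\emptyset\neq T\subseteq W$ and put $U=T\cup f(W\setminus T)$. We call $T$ a **summit** of $f$ if the following hold for all $A,B\subseteq W$.

- **(S1)** If $A\subseteq B\subseteq W\setminus T$ and $A\cap f(B)\ne\emptyset$, then $f(A)=A\cap f(B)$.
- **(S2)** If $A\cap T\ne\emptyset$ and $T\not\subseteq A$, then $f(A)=A\cap T$.
- **(S3)** If $T\subseteq A$, then $f(A)\subseteq T$, or $f(A)=A\cap U$, or $T\subseteq f(A)\subseteq U\subseteq A$.

One may think of $T$ as the highest class of a ranking, and of $U$ as the union of the two highest classes. Antecedents that omit part of $T$ follow the ranking. Condition (S3) lists everything the other antecedents can do.

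**Theorem 3.** *A flat formula is satisfiable if and only if it is true at a state of a finite choice model whose choice function has a summit.*

To axiomatize this class, we need one long formula. Consider the valuations of $p_1,\dots,p_{33}$. For a valuation $x$, let $\hat x$ be the conjunction of the literals true under $x$. For a set $A$ of valuations, let $\hat A=\bigvee_{x\in A}\hat x$.

Let $f$ be a choice function on a nonempty set $X$ of valuations. Its **description** is the conjunction, over all $A$ and $x$, of $\langle\hat A\rangle\hat x$ if $x\in f(A\cap X)$, and of $\neg\langle\hat A\rangle\hat x$ otherwise. Let $\Sigma$ be the disjunction of the descriptions of all such $f$ that have a summit.

**Definition 6 (The system $\mathsf F$).** The axioms are the flat instances of tautologies and:

- **(F1)** $[\alpha](\beta\wedge\gamma)\leftrightarrow([\alpha]\beta\wedge[\alpha]\gamma)$
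- **(F2)** $[\alpha]\alpha$
- **(F3)** $[\alpha]\bot\to(\neg\alpha\wedge[\beta]\neg\alpha)$
- **(F4)** $[\neg(\alpha\leftrightarrow\beta)]\bot\to([\alpha]\gamma\leftrightarrow[\beta]\gamma)$
- **(F5)** $\Sigma(\alpha_1,\dots,\alpha_{33})$

The rules are modus ponens and replacement of equivalent propositional antecedents and consequents.

**Theorem 4.** *The system $\mathsf F$ derives exactly the valid flat formulas.*

Theorems 3 and 4 are proved in Section A.2.

### 3.6 Axiomatizability beyond the flat fragment

A **schema** is built like a formula from metavariables of three sorts, ranging over propositional formulas, closed formulas and arbitrary formulas. Only the first sort occurs in antecedents. The axioms of [Ju22] have this form. A schema is **valid** if all its instances are. Its **size** is the number of occurrences of conditional operators in it. **Necessitation** is the rule that leads from $\phi$ to $[\alpha]\phi$.

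**Theorem 5.** *Take any set of valid schemata of bounded size, for instance a finite set. Some valid formula of depth two cannot be derived from their instances by modus ponens, necessitation and replacement of equivalents.*

The reason is that conditionals can certify that two ranks differ by at most one, and can add up any number of such differences. The proof is in Section A.3.

### 3.7 Complexity

**Theorem 6.** *Every satisfiable formula is satisfiable in a model and a context whose numbers of states and defaults are polynomial in its length. Validity is coNP-complete.*

The main difficulty is to shorten the chains of the order while respecting all relevant deletions at once. The proof is in Section A.4.

## 4 Comparisons

### 4.1 Comparisons to Ju's sequence semantics

The closest work is [Ju22]. Its Lemma 1 and Theorem 1 show that repeated entries of a sequence are harmless. They do not cover deletion from a partial order, and this is where its Theorem 2 fails.

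Indeed, Example 1 falsifies
$$([\top]p_1\wedge[\top]p_3)\to[\top\wedge p_1]p_3.$$
This formula is valid for sequences and is an instance of Ju's Axiom 3(c). So Ju's system is not sound for partially ordered contexts. Ju's reduction to flat formulas holds for sequences, but by Corollary 1 it has no analogue for partial orders at any bounded depth.

### 4.2 Comparisons to ranked semantics and prioritized bases

The formula just displayed is an instance of cautious monotonicity, which holds in Lewis's logic $\mathsf V$ [Lew73] and in the systems of [KLM90]. Theorem 3 describes precisely how far partially ordered contexts depart from a ranked semantics. Condition (S1) is Arrow's axiom [Arr59], restricted to sets outside the summit.

Ranking a state by the most important default it violates is the best-out ordering of [BCD+93]. Revision by putting a sentence on top of a prioritized base is among the operations surveyed in [Rot09]. In both cases priorities are totally preordered. Partial priority orders are used in [ARS02], where they enter the comparison of states directly. Here the comparison uses only levels, and the rest of the order becomes visible through update.

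### 4.3 Comparisons to other impossibility results

The strategy behind Theorem 5 is to build a long, impossible chain of constraints that becomes possible when any one link is changed. It goes back to Scott and Suppes [SS58]. Schlechta [Sch04] and Ben-Naim [Ben06] used it for distance-based revision, and Turán and Yaggie [TY14] gave related results for classes of partial orders. In our setting no distances are given and the class of orders is unrestricted. The counting arises from the update itself.

The selection of witness states in the proof of Theorem 6 is standard for conditional logics; see [FH94]. The compression of the priority order is the additional step.

## 5 Looking backward and forward

We asked how much of a partial priority order matters for conditional weak ontic necessity. For independent defaults, all of it does. The resulting logic has the same complexity as propositional logic, although it has a strict nesting hierarchy and, with the usual rules, is not finitely axiomatizable beyond depth one.

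This leaves a choice for the theory. One may accept that supposing a default can promote the defaults it used to outrank. If one does not, Theorem 2 identifies the orders for which the sequence semantics is safe.

Two questions remain open. We do not know a short replacement for $\Sigma$, and we have not tried to minimize the number 33. We also do not have a perspicuous infinite axiomatization of the full language.

## A Proofs

### A.1 Two construction lemmas

A **history model** is a model together with a set $e(h)\subseteq W$ for each nonempty history $h$. The formula $[\alpha]\phi$ is true at $(h,w)$ if $\phi$ is true at $(h',u)$ for all $u\in e(h')$, where $h'$ extends $h$ by $|\alpha|$. Any family of rankings $r_S$ of the sets $\bigcap S$ determines a history model through the two clauses of Lemma 1. We identify a finite sequence of propositional formulas with the history of their truth sets.

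A **diagram** on a finite model is a finite strict partial order $P$ of nodes, each with a **content** included in $W$. Some nodes are **named**, and these have pairwise distinct contents. We define $\ell_S$ and $r_S$ as in Definition 4, with contents in the role of defaults, except that only named nodes whose content lies in $S$ are deleted. A state that violates no node has rank $\#P$. A node with content $W$ that is not named is **blank**.

**Lemma 3.** *For every diagram on a finite model $M$, there are a model $M^*$ extending $M$ and a context $C^*$ with the following property. After any sequence of propositional updates, each $w\in W$ satisfies the same formulas in $(M^*,C^*)$ as in the history model of the diagram. There are at most $\#P+1$ new states and exactly $\#P+1$ defaults.*

*Proof.* Fix $w_0\in W$. Add a copy $w_*$ of $w_0$, and a further copy $w_d$ for each unnamed node $d$. All copies have the valuation of $w_0$. Let $\pi$ send the copies to $w_0$ and fix $W$.

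A named node with content $X$ becomes the default $\pi^{-1}X$. An unnamed node $d$ with content $X$ becomes $X\cup\{w_d\}$. Keep the order, and add the original set $W$ as the greatest default.

These defaults are pairwise distinct, and only those coming from named nodes are preimages under $\pi$. Truth sets are preimages under $\pi$, so propositional updates delete just the intended nodes.

Each original state has its rank increased by one, and each copy has rank zero. By Lemma 1, the expected set after $h$ is $e(h)$ if the intersection of $h$ is nonempty, and $\pi^{-1}e(h)$ otherwise. In both cases its image under $\pi$ is $e(h)$. By induction on formulas, every state $u$ satisfies the same formulas as $\pi(u)$ does in the diagram. ∎

For the next lemma, let $W$ be finite, let $\rho:W\to\{1,2,\dots\}$, and let $\mathcal N\subseteq\mathcal P(W)$. Put $m(A)=\max\{\rho(u):u\notin A\}$, with $m(W)=0$. A **trigger** is a pair $(w,G)$ such that $\emptyset\ne G\subseteq\mathcal N$ and $\rho(w)>m(A)$ for all $A\in G$.

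**Lemma 4.** *For any set of triggers, there is a diagram such that, for all $S$ and $w\in\bigcap S$,*
$$r_S(w)=\begin{cases}\rho(w)-1&\text{if }G\subseteq S\text{ for one of the triggers }(w,G),\\ \rho(w)&\text{otherwise.}\end{cases}$$

*Proof.* Take the transitive closure of the following order, using fresh blank nodes for every chain.

- For each $A\in\mathcal N$, put a named node with content $A$ below a chain of $m(A)$ blank nodes.
- For each $w$, put an unnamed node with content $W\setminus\{w\}$ below a chain of $\rho(w)$ blank nodes.
- For each trigger $(w,G)$, take another unnamed node with content $W\setminus\{w\}$. Put it below each $A\in G$, with a chain of $\rho(w)-m(A)-1$ blank nodes in between.

After deleting $S$, a node of the third kind has level $\rho(w)-1$ if $G\subseteq S$, and level $\rho(w)$ otherwise. The node of the second kind has level $\rho(w)$. A named node violated by $w$ has level $m(A)\ge\rho(w)$. Taking the minimum gives the result. ∎

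### A.2 Proofs about the flat fragment

**Proof of Theorem 3.** Take $M$, $C$ and a finite set of atoms. Let $\pi$ send each state to its valuation of these atoms, and let $X$ be the image of $\pi$. For $A\subseteq X$, put
$$f(A)=\pi\big(\|C\oplus\pi^{-1}A\|\big).$$
The resulting choice model preserves the truth of flat formulas in these atoms. We show that $f$ has a summit.

Let $\rho(x)$ be the maximum of $r_\emptyset$ on $\pi^{-1}\{x\}$. For $x\in A$, let $\rho_A(x)$ be the maximum of $r_{\{\pi^{-1}A\}}$ on that set. Then $f(A)$ is the set of maximizers of $\rho_A$. Lemma 2 gives $\rho-1\le\rho_A\le\rho$ on $A$. Applied to a state attaining $\rho(x)$, it also gives
$$\rho_A(x)<\rho(x)\ \Longrightarrow\ \rho(y)<\rho(x)\text{ for all }y\in X\setminus A.\tag{$\dagger$}$$

Let $T$ be the set where $\rho$ attains its maximum $k$. If $T\not\subseteq A$, then $\rho_A=\rho$ on $A$ by $(\dagger)$. This proves (S1) and (S2). It also shows that $U\setminus T$ is the second highest class of $\rho$, if there is one.

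For (S3), let $T\subseteq A$ and suppose that $f(A)\not\subseteq T$. For all $y\in f(A)\setminus T$ and $t\in T$,
$$k-1\le\rho_A(t)\le\rho_A(y)\le\rho(y)\le k-1.$$
Hence $U\setminus T=\rho^{-1}(k-1)$ and $T\subseteq f(A)\subseteq U$. If $U\subseteq A$, the third alternative holds. Otherwise, some point outside $A$ has $\rho$-value $k-1$. By $(\dagger)$, no point of $A$ with that value is lowered. So $f(A)=A\cap U$.

Conversely, let $f$ be a choice function on $W$ with summit $T$. Put $T_0=T$ and $T_{j+1}=f(W\setminus(T_0\cup\dots\cup T_j))$ until $W$ is exhausted. Let $\rho$ have the value $\#W-j$ on $T_j$. By (S1) and (S2), $f(A)$ is the set of $\rho$-maximizers in $A$ whenever $T\not\subseteq A$.

Let $\mathcal N=\{A:T\subseteq A\}$. For $A\in\mathcal N$, choose an alternative of (S3) that holds. According as it is the first, second or third, let $\Delta_A$ be
$$T\setminus f(A),\qquad T,\qquad\text{or}\qquad T\cup(U\setminus f(A)).$$
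In each case, $(w,\{A\})$ is a trigger for every $w\in\Delta_A$, and lowering $\rho$ by one on $\Delta_A$ makes $f(A)$ the set of maximizers in $A$. Lemmas 4 and 3 now give the required context. ∎

Given a partition of $W$, identify sets of blocks with their unions. The **quotient** $\bar f$ of $f$ assigns to a union of blocks $A$ the union of the blocks that meet $f(A)$. If both $A$ and $f(A)$ are unions of blocks, then $\bar f(A)=f(A)$.

**Lemma 5.** *If a choice function $f$ has no summit, then some quotient by a partition generated by at most 33 sets has no summit.*

*Proof.* We have $\#W\geq2$, since otherwise $W$ is a summit. Every nonempty set fails one of (S1)–(S3). A **refutation** of the set is a list $A,B,f(A),f(B)$ witnessing such a failure, with $B=A$ in the case of (S2) or (S3). Its first entry is necessarily nonempty.

For $t\in W$, put $U_t=\{t\}\cup f(W\setminus\{t\})$, and fix refutations of $\{t\}$ and of $U_t$. Choose
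$$t_1\in f(W),\qquad t_2\in f(W\setminus\{t_1\}),\qquad t_3\in f(A^*),$$
where $A^*$ is the first entry of the refutation of $U_{t_1}$.

For each $t\in\{t_1,t_2,t_3\}$, take the sets $\{t\}$, $U_t$, $f(W\setminus U_t)$ and the eight entries of the two refutations. These are at most 33 sets. Let $\bar f$ be the quotient by the partition they generate. For these $t$, the set $\{t\}$ is a block, $\bar f$ gives the same set $U_t$, and both refutations remain refutations. The three displayed memberships also hold for $\bar f$.

Suppose that $\bar f$ has a summit $T$, with associated set $U$. If one of the three points $t$ lies in $T$, then either $T=\{t\}$, or $T=U_t$ by (S2). Both possibilities have been refuted. So none of the three points lies in $T$.

By (S3), $t_1\in\bar f(W)\subseteq U$. Apply (S3) to $W\setminus\{t_1\}$. The first alternative fails because $t_2\notin T$, and the third fails because $t_1\in U$. Hence $\bar f(W\setminus\{t_1\})=U\setminus\{t_1\}$, that is, $U_{t_1}=U$.

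Now regard $U$ itself as a candidate summit of $\bar f$. It satisfies (S1), because $W\setminus U\subseteq W\setminus T$. It satisfies the first alternative of (S3), because $\bar f(A)\subseteq U$ for all $A\supseteq T$. So its refutation concerns (S2):
$$A^*\cap U\ne\emptyset,\qquad U\not\subseteq A^*,\qquad\bar f(A^*)\ne A^*\cap U.$$
If $A^*$ were disjoint from $T$, then (S1) for $T$, with $B=W\setminus T$, would give $\bar f(A^*)=A^*\cap U$. So $A^*$ meets $T$. By (S2) or (S3) for $T$, we get $\bar f(A^*)\subseteq T$. Thus $t_3\in T$, a contradiction. ∎

**Proof of Theorem 4.** The formula $[\alpha]\bot$ says that $|\alpha|$ is empty. So (F1)–(F4) are valid, and the rules are sound. The first half of the proof of Theorem 3 shows that $\Sigma$ is valid. Its instances are valid too, since substituting propositional formulas for atoms amounts to changing the valuation.

For completeness, extend a consistent flat formula $\phi$ to a maximal consistent set $\Gamma$ of flat formulas. From now on, consider only formulas and valuations over a finite nonempty set of atoms containing those of $\phi$. Put
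$$W=\{x:[\hat x]\bot\notin\Gamma\},\qquad g(\alpha)=\{x:[\alpha]\neg\hat x\notin\Gamma\}.$$
Each $\beta$ is equivalent to the conjunction of the formulas $\neg\hat x$ with $x$ falsifying $\beta$. So (F1), (F2) and replacement give that $[\alpha]\beta\in\Gamma$ exactly when every member of $g(\alpha)$ satisfies $\beta$.

By (F3), $g(\alpha)\subseteq W$, and the valuation $x_0$ with $\hat x_0\in\Gamma$ lies in $W$. Compute truth sets in $W$. By (F2), $g(\alpha)\subseteq|\alpha|$. In particular, $g(\hat x)=\{x\}$ for $x\in W$.

If $g(\alpha)=\emptyset$, then (F3) gives $[\hat x]\neg\alpha\in\Gamma$ for all $x\in W$, so $|\alpha|=\emptyset$. Thus $[\alpha]\bot\in\Gamma$ exactly when $|\alpha|=\emptyset$. By (F4), $g(\alpha)$ depends only on $|\alpha|$. Therefore $f(|\alpha|)=g(\alpha)$ defines a choice function on $W$, and the formulas true at $x_0$ are those in $\Gamma$.

The formula $\Sigma(\alpha_1,\dots,\alpha_{33})$ holds in this choice model exactly when the quotient generated by $|\alpha_1|,\dots,|\alpha_{33}|$ has a summit. Every subset of $W$ is definable. So $f$ has a summit by (F5) and Lemma 5, and $\phi$ is satisfiable by Theorem 3. ∎

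### A.3 Proofs about formulas of depth two

Fix $n\ge3$ and atoms $a_{-1},a_0,\dots,a_{n+1},b_0,\dots,b_n$. Let $a$ be the disjunction of the $a_k$. Write $a_k\preceq a_l$ for $\langle a_k\vee a_l\rangle a_l$. Let $\lambda_n$ be the conjunction of the following formulas:

1. $\mathbf Ea_k$ for all $k$, and $\mathbf A(a\to b_0\wedge\dots\wedge b_n)$;
2. $\Box\neg a$, and $[b_j]\Box\neg a$ for $0\le j\le n$;
3. $a_0\preceq a_{-1}$ and $a_{n+1}\preceq a_n$;
4. $[b_j](a_j\preceq a_{j-1})$ for $1\le j\le n$;
5. $[b_0]\neg(a_k\preceq a_{k-1})$ for $0\le k\le n+1$.

This formula has depth two.

**Lemma 6.** *The formula $\neg\lambda_n$ is valid.*

*Proof.* Suppose that $\lambda_n$ holds. Let $S$ be $\emptyset$ or some $\{|b_j|\}$. By item 1, $\emptyset\ne|a|\subseteq\bigcap S$.

Choose a state $v$ that is expected after updating with the members of $S$ and then with $W$. By item 2, $v\notin|a|$, and no $w\in|a|$ is expected. So $r_{S\cup\{W\}}(v)>r_{S\cup\{W\}}(w)$ for all $w\in|a|$. Lemma 2(1) gives $r_S(v)\ge r_S(w)$. By Lemma 2(2), it follows that $r_{S\cup\{Y\}}=r_S$ on every $Y\subseteq|a|$.

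Consequently, $a_k\preceq a_l$ holds after updating with the members of $S$ exactly when the maximum of $r_S$ on $|a_k|$ is at most its maximum on $|a_l|$. Write $R(k)$ for the maximum on $|a_k|$ when $S=\emptyset$, and $R_j(k)$ when $S=\{|b_j|\}$. Lemma 2(1) gives $R(k)-1\le R_j(k)\le R(k)$.

By item 4,
$$R(j)\le R_j(j)+1\le R_j(j-1)+1\le R(j-1)+1\qquad(1\le j\le n).$$
Together with item 3, this gives $R(n+1)\le R(-1)+n$. But item 5 gives
$$R(n+1)\ge R_0(n+1)\ge R_0(-1)+n+2\ge R(-1)+n+1.\qquad∎$$

Next we define a history model $H$ in which $\lambda_n$ is true. Its states are $u_0,\dots,u_n$, $x_{-1},\dots,x_{n+1}$ and $z$. Put $|a_k|=\{x_k\}$ and $|b_j|=B_j=W\setminus\{u_j\}$, and make all other atoms false. The **basic ranking** is
$$u_0\sim\dots\sim u_n<x_{-1}\sim x_0<x_1<\dots<x_n\sim x_{n+1}<z.$$
For a history $h$, let $J(h)=\{j:B_j\in S(h)\}$. Determine $e(h)$ by the two clauses of Lemma 1, using the following ranking.

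- If $J(h)=\{0\}$, change the basic ranking so that $x_{-1}<x_0$ and $x_n<x_{n+1}$.
- If $J(h)=\{j\}$ with $j\ge1$, change the step $x_{j-1}<x_j$ into a tie.
- Otherwise, use the basic ranking.

Each conjunct of $\lambda_n$ is true in $H$ at the empty history, by direct inspection. Say that a formula holds **throughout** $H$ if it is true at every state after every finite sequence of propositional updates.

**Lemma 7.** *Every instance of a valid schema of size at most $n-3$ holds throughout $H$.*

*Proof.* Fix an instance, and a sequence $g$ of propositional formulas after which it is to be evaluated. Each conditional operator of the schema itself consults $e$ at one history. This history extends $g$ by the enclosing antecedents and the operator's own antecedent. There are at most $n-3$ such histories. So we can choose $i\in\{2,\dots,n-1\}$ such that none of them has $J=\{i\}$.

*Step 1: a diagram that nearly agrees with $H$.* Put
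$$\rho(u_j)=1,\quad\rho(x_{-1})=3,\quad\rho(x_{n+1})=n+4,\quad\rho(z)=n+5.$$
For $0\le k\le n$, put $\rho(x_k)=k+3$ if $k<i$, and $\rho(x_k)=k+4$ if $k\ge i$. This induces the basic ranking, with a gap of two between $x_{i-1}$ and $x_i$. Let $\mathcal N=\{B_0,\dots,B_n\}$, and use these triggers:

- $(x_k,\{B_j,B_l\})$ for all $k$ and all $j\ne l$;
- $(x_k,\{B_0\})$ for $k=-1$ and for $i\le k\le n$;
- $(x_k,\{B_j\})$ for $j\notin\{0,i\}$ and $k\geq j$.

The ranks of Lemma 4 induce the rankings of $H$, with one exception. When $J=\{i\}$, they keep $x_{i-1}<x_i$.

Now take an atom $q$ that does not occur in $g$, the instance or $\lambda_n$. Add a twin $y$ of $x_{i-1}$ that differs from it only in satisfying $q$, and add $y$ to every $B_j$. Give $y$ the same $\rho$-value and triggers as $x_{i-1}$, together with the extra trigger $(y,\{B_i\})$. Let $N$ be the history model of the diagram given by Lemma 4. Let $\pi$ send $y$ to $x_{i-1}$ and fix all other states.

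For a nonempty sequence $h$ of formulas not containing $q$, we have $e_H(h)=\pi(e_N(h))$, unless
$$J(h)=\{i\},\qquad x_{i-1}\in\textstyle\bigcap S(h),\qquad x_i\in e_N(h).\tag{$\ddagger$}$$
If $(\ddagger)$ holds, then $e_H(h)=\pi(e_N(h))\cup\{x_{i-1}\}$.

Let $\eta=[a_{i-1}]\neg q$. In $N$, this formula is true after $h$ exactly when the first two conditions of $(\ddagger)$ hold. Indeed, if $x_{i-1}\in\bigcap S(h)$, then $y$ ranks below $x_{i-1}$ when $J(h)=\{i\}$, and ties with it otherwise. If $x_{i-1}\notin\bigcap S(h)$, both twins are expected after the update with $a_{i-1}$, by the second clause of Lemma 1.

*Step 2: translating the substituted formulas.* For any $\psi$, let $\psi^\circ$ result from replacing each atom that lies outside all conditionals by its truth value at $x_{i-1}$. Define a translation that fixes atoms, commutes with the Boolean connectives, and satisfies
$$([\alpha]\psi)'=[\alpha]\big(\psi'\wedge((a_i\wedge\eta)\to(\psi')^\circ)\big).$$
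It fixes propositional formulas and sends closed formulas to closed formulas. For $h$ and $\psi$ not containing $q$, induction on $\psi$ gives
$$N,h,v\Vdash\psi'\iff H,h,\pi(v)\Vdash\psi.$$
In the conditional step, the first conjunct checks the states in $\pi(e_N)$. The second checks the additional state $x_{i-1}$ exactly when $(\ddagger)$ holds for the extended history.

*Step 3: applying validity.* Form a new instance of the schema by translating the formulas substituted for its metavariables, leaving the schema's own operators unchanged. By the choice of $i$, the equation $e_H=\pi(e_N)$ holds at every history consulted by those operators. By Step 2 and induction on the schema, the new instance holds at $(N,g,v)$ exactly when the original holds at $(H,g,\pi(v))$.

The new instance is valid, so it holds at $(N,g,v)$ by Lemma 3. Since $\pi$ is onto, the lemma follows. ∎

**Proof of Theorem 5.** Choose $n\geq3$ such that all the schemata have size at most $n-3$. Their instances hold throughout $H$ by Lemma 7. Modus ponens, necessitation and replacement of equivalents preserve this property. The formula $\neg\lambda_n$ does not hold throughout $H$, so it is not derivable. It is valid by Lemma 6. ∎

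### A.4 Proofs about complexity

**Proof of Theorem 6.** Let $M,C,w_0\Vdash\phi$, where $\phi$ has $m\ge1$ occurrences of conditionals. The case $m=0$ is trivial. For an occurrence $o=[\alpha]\psi$, let $h_o$ list the truth sets of the enclosing antecedents, outermost first, followed by $|\alpha|$. Put $S_o=S(h_o)$ and $E_o=\|C\oplus h_o\|$.

*Selecting states.* Form $W'$ from the following states:

- $w_0$;
- one state from each nonempty $E_o$, chosen to falsify the consequent of $o$ in $C\oplus h_o$ if that is possible;
- one separating state for each pair of antecedents with different truth sets.

Then $\#W'\le1+m+m^2$.

*Selecting defaults.* Let $K$ consist of the defaults that are truth sets of antecedents of $\phi$, together with one default attaining the minimum in $r_{S_o}(w)$ for each $o$ and each $w\in W'\cap\bigcap S_o$ that violates some default. Then $\#K\le m+m\cdot\#W'$.

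Write $\ell$ for $\ell_\emptyset$. For each $D\in K$ and each $o$, choose a longest chain in $\mathbb D\setminus S_o$ strictly above $D$, and let $c(D,o)$ be this chain together with $D$. Its elements have distinct levels. Since $\ell_{S_o}(D)\ge\ell(D)-m$, it misses at most $m$ of the levels $0,\dots,\ell(D)$.

*Compressing levels.* Mark a natural number $j$ if either

- $\ell(D)-m\le j\le\ell(D)$ for some $D\in K$, or
- $j\le\ell(D)$ and $c(D,o)$ misses level $j$, for some $D\in K$ and some $o$.

At most $\#K\cdot(m+1+m^2)$ numbers are marked. Let $P$ consist of the elements of the chosen chains whose levels are marked. Order $P$ by the transitive closure $\succ'$ of these shortened chains. Then $K\subseteq P$, the relation $\succ'$ is included in $\succ$, and $P$ has polynomial size.

Make $P$ a diagram on $W'$. Each $D\in K$ has content $D\cap W'$, and is named if it is the truth set of an antecedent. All other nodes are blank. Because of the separating states, the named nodes have distinct contents, and the restriction of $h_o$ to $W'$ deletes exactly the nodes in $S_o$. Write $\ell'_o$ for the resulting levels.

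We claim that, for $D\in K$,
$$\ell'_o(D)=\ell_{S_o}(D)-u,$$
where $u$ is the number of unmarked numbers below $\ell(D)$. The shortened chain $c(D,o)$ gives the inequality $\ge$.

For the other inequality, take a $\succ'$-chain above $D$ with $s$ elements, none in $S_o$. Append $D$, and refine the chain within $P$ so that any two consecutive elements belong to a common chosen chain. Between these two elements, that chosen chain contains an element of every intermediate unmarked level. Likewise, a chosen chain through the first element contains, above it, an element of every smaller unmarked level.

Inserting all these elements adds $u$ elements and gives a $\succ$-chain. None of them belongs to $S_o$, because the defaults in $S_o$ lie in $K$ and so have marked levels. Hence $s+u\le\ell_{S_o}(D)$, which proves the claim.

*Preserving truth.* Let $\mu(j)$ count the marked numbers below $j$. All numbers from $\ell_{S_o}(D)$ to $\ell(D)$ are marked. So the claim says that $\ell'_o(D)=\mu(\ell_{S_o}(D))$. The function $\mu$ is strictly increasing on marked numbers.

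By the choice of $K$, a state $w\in W'\cap\bigcap S_o$ that violates some default has new rank $\mu(r_{S_o}(w))$, and $r_{S_o}(w)$ is marked. States that violate no default still have the highest rank. Thus the ranking of $W'\cap\bigcap S_o$ is unchanged.

Since $W'$ meets every nonempty $E_o$, both clauses of Lemma 1 give $E_o\cap W'$ as the new expected set. This set contains a counterexample to the consequent whenever $E_o$ does. By induction on subformula occurrences, $\phi$ is true at $w_0$ in the diagram. Lemma 3 turns the diagram into a model and a context of polynomial size.

Finally, each subformula occurrence is evaluated in just one updated context. So a guessed model and context can be checked in polynomial time, and satisfiability is in NP. It is NP-hard already for propositional formulas. Hence validity is coNP-complete. ∎
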